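# THE COST OF RESTRICTING SEPARABLE RECOURSE BOUNDS TO A BASIS

Claude

*Autonomous unpublished manuscript*

*Keywords:* stochastic programming, separable approximation, moment problem, nuclear norm, optimal design.

*Abbreviated title:* Separable bounds beyond a basis.

*Mathematics Subject Classification:* 90C15, 46B07, 62K05.

*Abstract:* The separable bound of Birge and Dulá estimates the expectation of a convex function on $\mathbb R^N$ from its restrictions to $N$ lines, using two moments along each line. The construction also works with more lines. We determine, up to absolute constants, how much the additional lines can reduce the gap to Jensen's lower bound. We assume that the function is finite, that only the mean and covariance are used, and that the lines pass through the mean and are chosen optimally. The largest reduction is by a factor of order $(N/\ln N)^{1/3}$ for convex functions and $(N/\ln N)^{1/6}$ for sublinear functions. We also find the order of the worst-case loss for every number $m\ge N$ of lines. For large $N$ we give a linear program with a normal right-hand side on which $2N$ lines give the expectation within a constant factor, while every choice of $N$ lines overestimates it by a factor of order at least $(N/\ln N)^{1/6}$, even with exact integration.

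**1. Introduction.** A stochastic program with recourse requires the expectation $Ef(x)$ of a convex function of a random vector $x\in\mathbb R^N$. Typically $f(x)$ is the optimal value of a mathematical program with right-hand side $x$, so that evaluations are expensive. We suppose that $f$ is finite and that the mean and a nonsingular covariance matrix of $x$ are known. After an affine change of variables, $Ex=0$ and $Exx^T=I$. Jensen's inequality gives the lower bound $f(0)$.

An upper bound comes from any *representation*

$$I=\sum_{i=1}^m t_iu_i^T,\qquad t_i,u_i\in\mathbb R^N, \tag{1.1}$$

and any multipliers $\lambda_i>0$ with sum one. By convexity,

$$f(x)\le\sum_{i=1}^m\lambda_i f\big((u_i^Tx)\,t_i/\lambda_i\big). \tag{1.2}$$

The $i$th term involves $f$ on one line and a scalar random variable whose standard deviation is the Euclidean norm $|u_i|$. Define

$$G(v)=\sup\{Ef(\xi v)\mid E\xi=0,\ E\xi^2=1\}-f(0),\qquad 
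B_m(f)=\inf\sum_i\lambda_iG\big(|u_i|t_i/\lambda_i\big), \tag{1.3}$$

where the infimum is over multipliers and representations with at most $m$ terms. Then $f(0)\le Ef(x)\le f(0)+B_m(f)$. Let $B_\infty=\inf_mB_m$.

For $m=N$ the $t_i$ form a basis. This is the bound of Birge and Dulá [2, Sections 4 and 5] with the best linear transformation and the best multipliers, when the origin is at the mean and no range information is used. We ask how much is lost by stopping at a basis. For $m\ge N\ge2$, put

$$\phi(N,m)=\frac{m}{m-N+N^{2/3}(\ln N)^{1/3}}.$$

We prove that

$$\sup_{f\text{ convex}}\frac{B_m(f)}{B_\infty(f)}\asymp\phi(N,m),\qquad 
\sup_{f\text{ sublinear}}\frac{B_m(f)}{B_\infty(f)}\asymp\sqrt{\phi(N,m)}. \tag{1.4}$$

The suprema are over finite functions with $0<B_\infty(f)<\infty$, and $\asymp$ means equality up to absolute constant factors. Thus the best basis can lose a factor of order $(N/\ln N)^{1/3}$, and it never loses more. The first $N^{2/3}(\ln N)^{1/3}$ additional lines leave this worst-case order unchanged. With $2N$ lines the loss is bounded.

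Earlier work is reviewed in Section 2, and Section 3 reduces (1.4) to a question about norms. The upper estimates are proved in Section 4. Section 5 constructs the matching example.

**2. Background and related bounds.** Bounds that need only one-dimensional integrals were developed for linear recourse by Birge and Wets [4, 5] and Birge and Wallace [3]. Birge and Dulá [2] treated nonlinear recourse and replaced each integral by a moment problem. They also identified a class of functions for which that problem has a two-point solution, a property studied further by Popescu [15]. They suggested changing the basis and the multipliers, but gave no estimate of what the best choice achieves.

For sublinear $f$, the quantity $B_\infty(f)$ is a nuclear norm of an operator on Euclidean space, and $B_m(f)$ is the same norm computed with $m$ terms. Pełczyński and Tomczak-Jaegermann [13] studied how many terms are needed to attain a nuclear norm exactly. For the related 2-summing norm, $N$ vectors suffice up to a constant [18]. By (1.4), the analogous statement for the nuclear norm fails, even on a Euclidean domain.

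The closest quantitative results concern $A$-optimal design and column selection. Building on Avron and Boutsidis [1], Nikolov, Singh and Tantipongpipat [12] proved that $m$ equally weighted design points lose at most a factor $m/(m-N+1)$. They showed that this is exact when the points must come from a prescribed finite set. See [10] for recent algorithms with guarantees of this type. In our setting their theorem gives ratios $O(N)$ and $O(\sqrt N)$ at $m=N$. Their lower bound does not transfer, because (1.1) allows arbitrary directions and weights.

We borrow several tools. Volume sampling is from [7], and Lemma 4.2 is a weighted version of the restricted invertibility estimate in [12]. Selecting most of a basis and completing it by orthonormal vectors is a familiar device in estimates of the distance to the cube [6]. Our example is a random polytope of Gluskin's type [9]. Szarek [16] and Tikhomirov [17] studied such polytopes by combining discretization with strong probability estimates. We discretize by Maurey's sampling method [14]. The new steps are the construction that saves the logarithm (Lemmas 4.4 and 4.5) and the comparison of volumes in Lemma 5.3.

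**3. Reduction to a problem on norms.** The letters $c,C$ denote positive absolute constants that may change from line to line. We write $|\cdot|_1$ for the $\ell_1$ norm, and $\|\cdot\|_F$ and $\|\cdot\|_{op}$ for the Frobenius and operator norms. For a seminorm $\|\cdot\|$ on $\mathbb R^N$, let

$$\nu_m=\inf\sum_i\|t_i\|\,|u_i|$$

over representations with at most $m$ terms, and let $\nu_\infty=\inf_m\nu_m$.

**Lemma 3.1.** *If $f$ is sublinear, then $B_m(f)=\nu_m$ for the seminorm $\|v\|=(f(v)+f(-v))/2$. If $f=\|\cdot\|^2$ for a norm $\|\cdot\|$, then $B_m(f)=\nu_m^2$.*

*Proof:* In the first case, $E\xi=0$ gives $Ef(\xi v)=\|v\|E|\xi|$. This is largest for $\xi=\pm1$, so $G(v)=\|v\|$. In the second case $G(v)=\|v\|^2$, and the infimum of $\sum_i\|t_i\|^2|u_i|^2/\lambda_i$ over the multipliers is $(\sum_i\|t_i\||u_i|)^2$. ■

These two cases control all others.

**Lemma 3.2.** *Suppose $\nu_m\le R\nu_\infty$ for every norm on $\mathbb R^N$. Then $B_m(f)\le RB_\infty(f)$ for finite sublinear $f$, and $B_m(f)\le4R^2B_\infty(f)$ for finite convex $f$.*

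*Proof:* The hypothesis extends to seminorms by adding $\varepsilon|\cdot|$ and letting $\varepsilon\to0$. This proves the first claim.

For convex $f$, the function $G$ is convex, even and nonnegative, with $G(0)=0$. Also $G(sv)\le s^2G(v)$ for $s\ge1$. To see this, replace a feasible $\xi$ in (1.3) by the variable that equals $s\xi$ with probability $s^{-2}$ and zero otherwise.

Take a representation and multipliers with $\sum_j\lambda_jG(v_j)\le B$, where $v_j=|u_j|t_j/\lambda_j$ and $0<B<\infty$. The $v_j$ span $\mathbb R^N$, so $G$ is finite. The gauge $\|\cdot\|$ of $\{G\le B\}$ is a seminorm with $\|v\|\le1+G(v)/B$. Hence $\nu_\infty\le\sum_j\lambda_j\|v_j\|\le2$.

For any $s>2R$ there is therefore an $m$-term representation with $\sum_i\|t_i'\||u_i'|<s$. Choose multipliers $\lambda_i'>\|t_i'\||u_i'|/s$. Each $v_i'=|u_i'|t_i'/\lambda_i'$ has gauge less than $s$, so $G(v_i')\le s^2G(v_i'/s)\le s^2B$. Let $s\downarrow2R$ and $B\downarrow B_\infty(f)$. ■

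We use two facts from linear algebra. First, let $T$ have columns $t_i$. Its pseudoinverse is the right inverse of least Frobenius norm, so (1.1) implies

$$\operatorname{tr}(TT^T)^{-1}\le\sum_i|u_i|^2, \tag{3.1}$$

with equality for a suitable choice of the $u_i$. As in Elfving [8], it follows that $\nu_m^2$ is the infimum of $\operatorname{tr}(\sum_i\lambda_it_it_i^T)^{-1}$ over $m$ points $t_i$ of the unit ball of the norm and probability weights $\lambda_i$. This is the $A$-optimal design problem.

Second, let $\operatorname{Gr}$ denote the Gram determinant of a list of columns, with value 1 on the empty list. Let $T_S$ be the columns of $T$ indexed by $S$. The Cauchy–Binet formula gives

$$\sum_{|S|=l}\operatorname{Gr}(T_S)=\sigma_l(TT^T), \tag{3.2}$$

where $\sigma_l$ is the $l$th elementary symmetric function of the eigenvalues.

**4. Short representations for an arbitrary norm.** We begin with a change of coordinates. Let $\|\cdot\|_0$ be a norm, and take a representation with nonzero terms and $\sum_j\|t_j\|_0|u_j|=\nu$. Rescale each term so that $\|t_j\|_0=|u_j|$. Put

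$$\Sigma=\sum_jt_jt_j^T,\quad z_j=\Sigma^{-1/2}t_j,\quad \|z\|=\nu^{-1/2}\|\Sigma^{1/2}z\|_0,\quad Q=\nu^{-1}\Sigma^{-1}+I/N.$$

Using (3.1), we have

$$\sum_jz_jz_j^T=I,\qquad\sum_j\|z_j\|^2=1,\qquad Q\succeq I/N,\qquad\operatorname{tr}Q\le2. \tag{4.1}$$

Write $|w|_Q=|Q^{1/2}w|$, and call $\sum_i\|a_i\||w_i|_Q$ the *cost* of $\sum_ia_iw_i^T$. If $I=\sum_{i\le m}a_iw_i^T$ has cost $R$, then the pairs $\Sigma^{1/2}a_i,\Sigma^{-1/2}w_i$ show that $\nu_m\le R\nu$ for $\|\cdot\|_0$. It is thus enough to find representations of small cost under (4.1). By the Cauchy–Schwarz inequality, every matrix $A$ with $N$ columns satisfies

$$\sum_j\|z_j\|\,|Az_j|\le\|A\|_F. \tag{4.2}$$

The first lemma is the known estimate from [12]. We include its short proof.

**Lemma 4.1.** *For $m\ge N$ there is an $m$-term representation of cost at most $\sqrt{2m/(m-N+1)}$.*

*Proof:* Draw $a_1,\dots,a_m$ independently, each equal to $z_j/\|z_j\|$ with probability $\|z_j\|^2$. Let $A=\sum_ia_ia_i^T$. Since $Ea_ia_i^T=I$, expansion of the determinant gives $E\det A=m!/(m-N)!$. The same formula on each hyperplane gives $E\operatorname{adj}A=\frac{m!}{(m-N+1)!}I$. So some outcome has $\det A>0$ and $\operatorname{tr}(QA^{-1})\le2/(m-N+1)$. The representation $I=\sum_ia_i(A^{-1}a_i)^T$ has cost at most $(m\operatorname{tr}QA^{-1})^{1/2}$. ■

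For $m=N$ it is better to select fewer than $N$ of the $z_j$.

**Lemma 4.2.** *For $1\le k<N$ we can write $I=P+\sum_{i=1}^{N-k}a_iw_i^T$, where $P$ is an orthogonal projection of rank $k$ and*

$$|w_i|_Q=1,\qquad\sum_i\|a_i\|\le5\sqrt{N/k},\qquad\operatorname{tr}QP\le6k/N.$$

*Proof:* Let $P_S$ project onto the orthogonal complement of $\{z_j\mid j\in S\}$. For a unit vector $w$, we have $\operatorname{Gr}(z_S)\,w^TP_Sw=\operatorname{Gr}(z_S,w)$. This is the Gram determinant of the projections of $z_S$ onto $w^\perp$. Hence (3.2) gives

$$\sum_{|S|=N-l}\operatorname{Gr}(z_S)=\binom Nl,\qquad\sum_{|S|=N-l}\operatorname{Gr}(z_S)P_S=\frac lN\binom NlI. \tag{4.3}$$

Choose $S$ of size $N-k$ with probability proportional to $\operatorname{Gr}(z_S)$. Then $E\operatorname{tr}QP_S\le2k/N$. For $i\in S$, let $S'=S\setminus\{i\}$ and $z_i^*=P_{S'}z_i/|P_{S'}z_i|^2$. These vectors form the dual basis in the span of $z_S$, so $I=P_S+\sum_{i\in S}z_iz_i^{*T}$. Also $\operatorname{Gr}(z_S)z_i^*=\operatorname{Gr}(z_{S'})P_{S'}z_i$. By (4.2), concavity of the square root, and (4.3) with $l=k+1$,

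$$E\sum_{i\in S}\|z_i\||z_i^*|_Q\le\binom Nk^{-1}\sum_{|S'|=N-k-1}\operatorname{Gr}(z_{S'})\sqrt{\operatorname{tr}QP_{S'}}
\le\frac{N-k}{k+1}\sqrt{\frac{2(k+1)}N}\le\sqrt{\frac{2N}k}.$$

By Markov's inequality, some $S$ makes both quantities at most three times their means. Rescale its terms to have $|w_i|_Q=1$. ■

Expanding $P$ in an orthonormal basis costs $O(k/\sqrt N)$. With $k$ near $N^{2/3}$, this already gives a total of $O(N^{1/6})$. To save the logarithm, we first expand $P$ more cheaply with too many terms, and then merge the extra terms into existing ones. The expansion uses a net of the sphere.

**Lemma 4.3.** *For each $d\ge1$ there are unit vectors $\omega_1,\dots,\omega_L\in\mathbb R^d$, with $L\le3^d$, and an odd map $\alpha:\mathbb R^d\to\mathbb R^L$ such that*

$$\sum_a\alpha_a(v)\omega_a=v,\qquad|\alpha(v)|_1\le4|v|,\qquad|\alpha(v)-\alpha(v')|_1\le8d|v-v'|.$$

*Proof:* Take a maximal set of unit vectors at mutual distance at least 1. Comparison of volumes gives $L\le3^d$. Every unit vector has inner product at least $1/2$ with some $\omega_a$, so their convex hull contains the ball of radius $1/2$. For $v$ in that ball, let $\pi(v)$ be the probability vector of least Euclidean norm with $\sum_a\pi_a(v)\omega_a=v$.

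For unit $\theta$, put $\beta(\theta)=4E\pi((\theta+\eta)/4)$, with $\eta$ uniform in the unit ball. Then $|\beta(\theta)|_1=4$ and $\sum_a\beta_a(\theta)\omega_a=\theta$. Two unit balls whose centers are at distance $\delta\le2$ share a ball of radius $1-\delta/2$. Their uniform densities therefore differ by at most $d\delta$ in $L_1$. Thus $|\beta(\theta)-\beta(\theta')|_1\le4d|\theta-\theta'|$.

Set $\alpha(r\theta)=r(\beta(\theta)-\beta(-\theta))/2$ for $r\ge0$. The first two properties are immediate. For the third, note that when $r\ge r'$, both $r-r'$ and $r'|\theta-\theta'|$ are at most $|r\theta-r'\theta'|$. ■

**Lemma 4.4.** *Let $P$ be as in Lemma 4.2 and $L$ as in Lemma 4.3. Suppose $k\ge4d$ is a multiple of $d$ and $n=Lk/d\le N$. Then the range of $P$ has an orthonormal basis $o_1,\dots,o_k$, divided into blocks of size $d$, and there is an expansion $P=\sum_{p=1}^n\Delta_pg_p^T$ with the following properties. The $g_p$ consist of $L$ unit vectors in the span of each block. With $\Delta$ the matrix of columns $\Delta_p$,*

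$$\sum_p\|\Delta_p\|\le\frac{4k}{\sqrt d},\qquad\|\Delta\|_F\le4\sqrt k, \tag{4.4}$$

$$\sum_p\|\Delta_p\||g_p|_Q\le\frac{Ck}{\sqrt{dN}},\qquad\|\Delta\|_{op}\le Cd\sqrt{N/k}. \tag{4.5}$$

*Proof:* Rotate a fixed orthonormal basis of the range of $P$ by a uniformly distributed element of $SO(k)$. Let $O$ be the resulting $N\times k$ matrix and $O_b$ its $N\times d$ blocks. Since $d<k$, the law of each $O_b$ is invariant under all orthogonal maps of the range of $P$. For $p=(b,a)$, put

$$g_p=O_b\omega_a,\qquad\Delta_p=\sum_j\alpha_a(O_b^Tz_j)z_j.$$

Then $\sum_a\Delta_{b,a}g_{b,a}^T=\sum_jz_jz_j^TO_bO_b^T=O_bO_b^T$, and summation over $b$ gives $P$. By (4.2), $\sum_a\|\Delta_{b,a}\|\le4\sqrt d$. The matrix with columns $z_j$ has operator norm one, so $\sum_a|\Delta_{b,a}|^2\le16\sum_j|O_b^Tz_j|^2=16d$. This proves (4.4).

Next fix $b$ and $j$ with $Pz_j\ne0$, and let $\theta=Pz_j/|Pz_j|$. Let $U$ be an independent, uniformly distributed orthogonal map of the range of $P$ that fixes $\theta$. Replacing $O_b$ by $UO_b$ preserves both its law and the vector $O_b^Tz_j$. For each unit $g$ in that range, $E|Ug|_Q^2\le|\theta|_Q^2+\operatorname{tr}(QP)/(k-1)$. Since $E|O_b^Tz_j|\le\sqrt{d/k}\,|Pz_j|$, we obtain

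$$E\sum_a|\alpha_a(O_b^Tz_j)|\,|g_{b,a}|_Q\le4\sqrt{\frac dk}\left(|Pz_j|_Q^2+|Pz_j|^2\frac{\operatorname{tr}QP}{k-1}\right)^{1/2}.$$

This also holds when $Pz_j=0$. The expressions in parentheses sum over $j$ to at most $3\operatorname{tr}QP\le18k/N$. Multiply by $\|z_j\|$, apply Cauchy–Schwarz, and sum over the $k/d$ blocks. The first sum in (4.5) then has mean at most $17k/\sqrt{dN}$. For large $C$, its bound holds with probability at least $2/3$.

For the operator norm, fix unit vectors $w\in\mathbb R^N$ and $\gamma\in\mathbb R^n$, and let $F(O)=w^T\Delta\gamma$. Since $\alpha$ is odd, $EF=0$. By Lemma 4.3 and Cauchy–Schwarz,

$$|F(O)-F(O')|\le8d\sum_j|w^Tz_j|\,|(O-O')^Tz_j|\le8d\|O-O'\|_F.$$

A function on $SO(k)$ that is $\ell$-Lipschitz in the Frobenius norm exceeds its mean by $s$ with probability at most $\exp(-(k-2)s^2/(24\ell^2))$ [11, Theorem 5.17]. Take $1/4$-nets of the two unit spheres, with at most $9^{2N}$ pairs $(w,\gamma)$. The maximum of $F$ over these pairs is at least $\|\Delta\|_{op}/2$. A union bound with $s=Cd\sqrt{N/k}$ gives the second part of (4.5) with probability at least $2/3$. Some $O$ satisfies both parts. ■

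We can now return to exactly $N$ terms.

**Lemma 4.5.** *For $N\ge2$ there is an $N$-term representation of cost at most $C(N/\ln N)^{1/6}$.*

*Proof:* Lemma 4.1 covers bounded $N$, so assume that $N$ is large. Let $d=\lfloor(\log_3N)/20\rfloor$, and let $k$ be the least multiple of $d$ that is at least $N^{2/3}d^{1/3}$. Put

$$R=\sqrt{N/k},\qquad\kappa=Lk/N^{3/2}.$$

Then $L\le N^{1/20}$, $Lk=o(N)$, $k/\sqrt{dN}\le CR$, and $R\le C(N/\ln N)^{1/6}$.

Apply Lemmas 4.2 and 4.4. At most $N/2$ of the $a_i$ have $\|a_i\|>10R/N$. Since $n+k\le N/2$, we can number them so that $\|a_p\|\le10R/N$ for $p\le n$. For signs $\varepsilon_p=\pm1$, let

$$H=\kappa\sum_{p\le n}\varepsilon_p\Delta_pw_p^T.$$

Multiplying out, and using $g_p=\sum_l(g_p^To_l)o_l$, verifies that

$$I+H=\sum_{i=n+1}^{N-k}a_iw_i^T+\sum_{p=1}^n\Big(\Delta_p+\frac{\varepsilon_p}\kappa a_p\Big)(g_p+\varepsilon_p\kappa w_p)^T-\sum_{l=1}^k\Big(\sum_{p=1}^n\frac{\varepsilon_p\,g_p^To_l}\kappa a_p\Big)o_l^T. \tag{4.6}$$

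The right side has $N$ terms. If their right factors are measured by any seminorm $[\cdot]$, the triangle inequality bounds the cost by

$$\Phi([\cdot])=\sum_i\|a_i\|[w_i]+\sum_p\|\Delta_p\|[g_p]+\kappa\sum_p\|\Delta_p\|[w_p]+\frac{20RL}{\kappa N}\sum_l[o_l].$$

The last term uses the fact that each $o_l$ occurs in at most $L$ of the $g_p$, with coefficients of absolute value at most one. We have $\sum_l|o_l|_Q\le(k\operatorname{tr}QP)^{1/2}\le k\sqrt{6/N}$. Together with (4.4) and (4.5), this gives $\Phi(|\cdot|_Q)\le CR$.

It remains to remove $H$. Let $X=\kappa Q^{-1/2}\Delta$, with columns $X_p$, and let $\eta_p=Q^{1/2}w_p$, a unit vector. Since $Q\succeq I/N$,

$$\|X\|_{op}\le CLd\sqrt{k/N},\qquad\|X\|_F\le4Lk^{3/2}/N\le CL\sqrt d.$$

Thus $\|X\|_{op}$ and $\|X\|_{op}\|X\|_F$ are both $O(N^{-1/15}d^{5/3})=o(1)$.

Choose the signs independently and uniformly. For fixed $w$,

$$E|H^Tw|_Q^2=|X^TQ^{1/2}w|^2\le|w|_Q^2,$$

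so $E\Phi(|H^T\cdot|_Q)\le\Phi(|\cdot|_Q)$. The matrix $\tilde H=Q^{-1/2}HQ^{1/2}$ satisfies

$$\tilde H^2=\sum_{p,p'}\varepsilon_p\varepsilon_{p'}(\eta_p^TX_{p'})X_p\eta_{p'}^T.$$

The sum over $p=p'$ has Frobenius norm at most $\|X\|_{op}(\sum_p(\eta_p^TX_p)^2)^{1/2}\le\|X\|_{op}\|X\|_F$. The remaining sum has mean squared Frobenius norm at most

$$2\sum_{p,p'}(\eta_p^TX_{p'})^2|X_p|^2\le2\|X\|_{op}^2\|X\|_F^2.$$

By Markov's inequality, some choice of signs gives both $\|\tilde H^2\|_{op}\le1/2$ and $\Phi(|H^T\cdot|_Q)\le2\Phi(|\cdot|_Q)$. Then $I+H$ is invertible, and $(I+H^T)^{-1}=(I-(H^T)^2)^{-1}(I-H^T)$ yields

$$|(I+H^T)^{-1}w|_Q\le2|w|_Q+2|H^Tw|_Q.$$

Multiply (4.6) on the right by $(I+H)^{-1}$. The result is an $N$-term representation of $I$ with cost at most $6\Phi(|\cdot|_Q)\le CR$. ■

**Theorem 4.1.** *Let $m\ge N\ge2$. Every finite convex $f$ on $\mathbb R^N$ satisfies $B_m(f)\le C\phi(N,m)B_\infty(f)$. If $f$ is also sublinear, then $B_m(f)\le C\sqrt{\phi(N,m)}\,B_\infty(f)$.*

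*Proof:* We have $\min\{m/(m-N+1),(N/\ln N)^{1/3}\}\le2\phi(N,m)$. Lemmas 4.1 and 4.5 therefore give $\nu_m\le C\sqrt{\phi(N,m)}\,\nu_\infty$ for every norm. Apply Lemma 3.2. ■

**5. A recourse function with no good basis.** Let $W$ be an $N\times2N$ matrix with independent normal entries of mean zero and variance $1/N$. Consider

$$f(x)=\min\{|y|_1\mid Wy=x\}. \tag{5.1}$$

Almost surely this is a norm. It is the linear recourse function with matrix $(W,-W)$ and unit costs.

We must exclude every basis, including those chosen with full knowledge of $W$. For this we use one property of $W$, which involves only finitely many matrices. Call $W$ *$K$-regular* if

$$\operatorname{Gr}(WA,WA')\le\operatorname{Gr}(WA)\left(\frac{6q^2}{Nn}\right)^n\prod_{l=1}^n|a_l'|^2 \tag{5.2}$$

whenever the following conditions hold:

1. $K\le q\le N$ and $1\le n\le q$.
2. $A$ is a $2N\times(N-q)$ integer matrix, and $A'$ is a $2N\times n$ integer matrix with columns $a_l'$.
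3. The absolute values of the entries of $A$ and $A'$ sum to at most $802N^2/K$.

Inequality (5.2) persists when columns are multiplied by real numbers. Also, a $K$-regular matrix is $K'$-regular for every $K'\ge K$.

**Lemma 5.1.** *Let $K_0=\lceil17N^{2/3}(\ln N)^{1/3}\rceil$. The probability that $W$ is $K_0$-regular tends to one as $N\to\infty$.*

*Proof:* Fix $A,A'$. We may assume that their columns are linearly independent, since otherwise the left side of (5.2) vanishes. Let the columns of $O$ be an orthonormal basis for the orthogonal complement of the range of $A$ within the range of $(A,A')$. Let $\Gamma$ be the projection of $WO$ onto the orthogonal complement of the range of $WA$. Then

$$\operatorname{Gr}(WA,WA')=\operatorname{Gr}(WA)\det(O^TA')^2\det(\Gamma^T\Gamma)
\le\operatorname{Gr}(WA)\Big(\prod_l|a_l'|^2\Big)\big(\|\Gamma\|_F^2/n\big)^n,$$

by Hadamard's inequality and the inequality of arithmetic and geometric means. Since $WO$ is independent of $WA$, the variable $N\|\Gamma\|_F^2$ is chi-squared with $qn$ degrees of freedom. It exceeds $6q^2$ with probability at most $2^{qn/2}e^{-3q^2/2}\le e^{-q^2}$.

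For given $q,n$ there are at most $(4N^2+1)^{802N^2/K_0}$ admissible pairs $A,A'$. For $N\ge5$ this is at most $e^{K_0^2/2}$. The total probability of failure is at most $N^2e^{-K_0^2/2}$. ■

The next lemma is deterministic. It describes what survives of a bound on the inverse when a few columns are replaced arbitrarily.

**Lemma 5.2.** *Let $T$ be an $N\times m$ matrix of rank $N$, and let $\tau=\operatorname{tr}(TT^T)^{-1}$. Let $J$ be a set of column indices and $\Xi$ any $N\times|J|$ matrix. Put*

$$D_l=\sum_{S\cap J=\emptyset,\ |S|=N-l-|J|}\operatorname{Gr}(\Xi,T_S).$$

*If $|J|\le h\le j$, then $D_j\le D_h\tau^{j-h}/(j-h)!$.*

*Proof:* We may assume $\operatorname{Gr}(\Xi)>0$ and $j\le N-|J|$. Let $M$ be the compression of $T_{J^c}T_{J^c}^T$ to the orthogonal complement of the range of $\Xi$, with eigenvalues $\mu_1\le\mu_2\le\cdots$. By (3.2),

$$D_l=\operatorname{Gr}(\Xi)\sum_{|Z|=l}\ \prod_{i\notin Z}\mu_i.$$

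The matrix $M$ differs from a compression of $TT^T$ by a matrix of rank at most $h$. Interlacing gives $\sum_{i>h}1/\mu_i\le\tau$. Each set $Z$ of size $l+1$ contains at least $l+1-h$ indices $i>h$. Removing one such index from $Z$ multiplies its product by $\mu_i$. Hence $(l+1-h)D_{l+1}\le\tau D_l$ for $l\ge h$. Apply this for $l=h,\dots,j-1$. ■

We now show that regularity forces every short system of inexpensive directions to be badly conditioned.

**Lemma 5.3.** *Let $W$ be $K$-regular, where $K\le N/6$ is a positive integer. Let $m\le N+K$, and suppose that $T=(Wy_1,\dots,Wy_m)$ has rank $N$ and $\sum_i|y_i|_1^2\le N$. Then*

$$\tau=\operatorname{tr}(TT^T)^{-1}\ge\frac{N^2}{51200K}.$$

*Proof:* We round the $y_i$ at random and estimate in two ways how the Gram determinants grow when the rounding error is amplified. The matrix $W$ is fixed throughout. Put

$$b=800K/N^2,\qquad\delta=K/(400N),$$

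and suppose, for a contradiction, that $b\tau\le1/64$.

*Step 1. Rounding.* Discard any zero $y_i$, and let $r_i=\lceil|y_i|_1^2/\delta\rceil$. Then $\sum_ir_i\le N/\delta+m\le401N^2/K$. Write $y_i/|y_i|_1$ as the mean of a random signed coordinate vector. Let $\hat y_i$ be $|y_i|_1$ times the average of $r_i$ independent copies of that vector, drawn independently for each $i$. Then

$$E\hat y_i=y_i,\qquad E|\hat y_i-y_i|^2\le\delta,\qquad|\hat y_i|\le|y_i|_1.$$

Let $\gamma_i$ be $2^{-1/2}$ times the difference of two further independent copies of $\hat y_i$. It has mean zero and the same covariance as $\hat y_i$. Both $\hat y_i$ and $\gamma_i$ are multiples of integer vectors of $\ell_1$ norm at most $2r_i$. So condition 3 of regularity holds, after rescaling, for any selection of these vectors with distinct indices.

Write $t_i=Wy_i$, $\hat t_i=W\hat y_i$ and $\xi_i=\hat t_i-t_i$. For $0\le l\le N$ and $a\ge1$, define

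$$V_l(a)=\sum_{|S|=N-l}E\operatorname{Gr}\big((t_i+\sqrt a\,\xi_i)_{i\in S}\big),\qquad V_l=V_l(1).$$

A Gram determinant is a quadratic form in each column. For independent columns, its expectation is therefore multilinear in their second moment matrices. Here those matrices are

$$t_it_i^T+aE\xi_i\xi_i^T=E\hat t_i\hat t_i^T+(a-1)E(W\gamma_i)(W\gamma_i)^T.$$

We obtain two expansions, both over disjoint sets $S,J$ with $|S|+|J|=N-l$:

$$V_l(a)=\sum_{S,J}a^{|J|}E\operatorname{Gr}(\xi_J,T_S), \tag{5.3}$$

$$V_l(a)=\sum_{S,J}(a-1)^{|J|}E\operatorname{Gr}(\hat t_S,W\gamma_J). \tag{5.4}$$

Choose $j$ to maximize $j!\,b^jV_j$. Since $V_N=1$, we have $V_j>0$. For $q=j+n\le N$ with $n\ge1$, the inequality $q!/j!\ge(q/e)^n$ gives

$$V_q\le\big(e/(qb)\big)^nV_j. \tag{5.5}$$

*Step 2. The maximizer satisfies $j\ge K$.* Suppose $j<K$, and let $q=2K$ and $n=q-j>K$. At most $N/4$ indices have $|y_i|_1>2$. Every set $S$ of size $N-j$ thus contains at least $N/2$ indices with $|y_i|_1\le2$. For any set $J$ of $n$ of these, (5.2) gives

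$$\operatorname{Gr}(\hat t_S)\le(96K/N)^n\operatorname{Gr}(\hat t_{S\setminus J}).$$

Each set of size $N-q$ arises as $S\setminus J$ in at most $\binom{3K}n$ ways. Since $3K\le N/2$, we have $\binom{3K}n/\binom{\lceil N/2\rceil}n\le(6K/N)^n$. Summing and using (5.5),

$$V_j\le(576K^2/N^2)^nV_q\le(288e/800)^nV_j<V_j.$$

This is impossible, so $j\ge K$.

*Step 3. Regularity limits the growth.* Take $l=j$ and $a=900$ in (5.4). Consider the terms with $|J|=n\ge1$, and put $q=j+n$. For each $S$ there are at most $2^{K+q}\le4^q$ choices of $J$. By (5.2) and independence, these terms sum to at most

$$4^q(900\delta)^n\left(\frac{6q^2}{Nn}\right)^nV_q
\le(4e)^j\left(\frac{21600e^2\delta}{Nb}\right)^nV_j\le(4e)^j2^{-n}V_j.$$

Here we used (5.5) and $(q/n)^n\le e^q$. The terms with $J=\emptyset$ sum to $V_j$. Consequently,

$$V_j(900)\le2(4e)^jV_j. \tag{5.6}$$

*Step 4. A small inverse forces faster growth.* Let $h=\lfloor j/2\rfloor$, and take $l=j$ and $a=1$ in (5.3). By Lemma 5.2 and the choice of $j$, the terms with $|J|\le h$ sum to at most

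$$\frac{\tau^{j-h}}{(j-h)!}V_h\le\binom jh(b\tau)^{j-h}V_j\le2^j64^{-j/2}V_j\le V_j/4.$$

All other terms have $|J|>j/2$. Hence $V_j(900)\ge\frac34\,30^jV_j$. This contradicts (5.6), because $\frac34\,30^j>2(4e)^j$ for every $j\ge1$. ■

These lemmas give a single function that is extremal, up to constants, for every $m$.

**Theorem 5.1.** *With probability tending to one as $N\to\infty$, the function $f$ in (5.1) satisfies*

$$B_{2N}(f)\le5N,\qquad B_m(f)\ge cN\sqrt{\phi(N,m)}\quad\text{for all }m\ge N,$$

*and $Ef(x)\ge cN$ for a standard normal vector $x$.*

*Proof:* The singular values of $W$ lie in $[\sqrt2-1-s,\sqrt2+1+s]$ with probability at least $1-2e^{-Ns^2/2}$ [19, Corollary 5.35]. We may therefore assume that they lie in $[1/3,3]$ and that $W$ is $K_0$-regular. By Lemma 3.1, $B_m(f)=\nu_m$ for the norm $f$.

Take the columns of $W$ as the $t_i$ and the rows of its pseudoinverse $W^+$ as the $u_i$. Since $f(t_i)\le1$, we get $\nu_{2N}\le\sqrt{2N}\,\|W^+\|_F\le5N$.

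Now take any representation with at most $m$ terms, all nonzero, and let $\nu=\sum_if(t_i)|u_i|$. Taking traces in (1.1) and using $|t|\le3f(t)$ gives $\nu\ge N/3$. This suffices when $m-N>N/6$, since then $\phi(N,m)\le7$.

Otherwise, let $K=\max\{K_0,m-N\}$, which is at most $N/6$ for large $N$. Rescale each term so that $f(t_i)=N|u_i|/\nu$. Then $\sum_if(t_i)^2=N$ and $\sum_i|u_i|^2=\nu^2/N$. Let $y_i$ solve (5.1) at $t_i$. By (3.1) and Lemma 5.3,

$$\nu^2\ge\frac{N^3}{51200K}\ge cN^2\phi(N,m).$$

Finally, (5.1) always has an optimal solution with at most $N$ nonzero coordinates. The unit ball of $f$ is thus covered by at most $4^N$ cross-polytopes, each of volume at most $6^N/N!$. The set $\{f\le N/200\}$ has volume at most $(24e/200)^N\le1/2$. The normal density is at most one, so $Ef(x)\ge N/400$. ■

**Theorem 5.2.** *The estimates (1.4), over finite functions with $0<B_\infty(f)<\infty$, hold for all $m\ge N\ge2$.*

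*Proof:* Theorem 4.1 gives the upper estimates. For large $N$, the lower estimates follow from Theorem 5.1 applied to $f$ and, through Lemma 3.1, to $f^2$. For bounded $N$, the function $\phi$ is bounded and both ratios are at least one. ■

The example remains valid with full distribution information and with lines that miss the mean. Let $x$ be standard normal, and let $f$ satisfy Theorem 5.1. Take any basis representation, any multipliers, and any shifts $s_i\in\mathbb R^N$ with $\sum_is_i=0$. The shifted form of (1.2), integrated exactly, gives the bound on the left below. Because $f$ is even and convex and $x$ is symmetric, each term is smallest at $s_i=0$. Thus

$$\sum_{i=1}^N\lambda_iEf\left(\frac{s_i+(u_i^Tx)t_i}{\lambda_i}\right)\ge\sqrt{\frac2\pi}\sum_{i=1}^Nf(t_i)|u_i|\ge cN\left(\frac N{\ln N}\right)^{1/6}.$$

In contrast, $N/400\le Ef(x)\le B_{2N}(f)\le5N$. Two moments along the $2N$ columns of $W$ determine the expectation within a constant factor, which exact integration in (1.2) along $N$ lines cannot do. The same argument for the quadratic recourse function $f^2$ gives the factor $(N/\ln N)^{1/3}$.

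**6. Conclusions.** For finite convex functions and lines through the mean, we have found the worst-case order of the loss from limiting the number of lines in the two-moment separable bound. Optimizing the transformation and multipliers of [2] can leave a loss that grows as a power of the dimension. A suitable choice of $2N$ lines removes it up to a constant. By Section 3, $\phi(N,m)$ is also the worst-case order of the loss for $A$-optimal designs with $m$ support points and free weights on a symmetric convex body.

The constants in our example are large, so it describes behavior in high dimension. The upper estimates compare bounds of the form (1.3) with one another and do not say that $B_\infty$ is close to the exact moment bound. We do not know whether they keep the same order when the lines may be shifted separately or when range information is used.
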